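# Cross-Space Active Learning at Every Depth with a Random Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the label cost of finding the right depth and halfspace in a simple graph convolution network. The known bound for budget algorithms is proportional to the number $T$ of depths and to a disagreement coefficient, and either factor can be linear in the number $n$ of vertices. We remove both factors when the decision threshold of the target is random. The undirected graph, the features, the target's depth and the target's direction remain adversarial. Fix the feature dimension and the failure probability, and draw the threshold uniformly from a constant fraction of the score range. Then $\exp(O((\log\log(nM))^3))$ noise-free labels suffice to classify every vertex, even for $T=\infty$. Here $M$ bounds the norm of the normalized weight vector. The result extends to adversarial label noise. In contrast, $\Omega(n)$ labels can be necessary if the threshold is also adversarial, if the algorithm must verify its answer, or if the convolution is arbitrary.

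## 1. Introduction

A graph convolutional network (GCN) represents each of its $n$ vertices in $T$ instance spaces, one for each depth. In *cross-space active learning* (CSAL), introduced by Tao, Wu, and Deng (2022), an algorithm requests the labels of a few vertices and then chooses a space and a hypothesis in it. A *budget* algorithm only has to be accurate when given enough labels. A *verifiable* algorithm must also decide when to stop.

Consider halfspaces in $\mathbb R^d$. To come within $\epsilon$ of the best error $\nu^*$, the budget algorithm of Tao et al. uses

$$\tilde O\big(d\cdot T\cdot\theta\cdot(1+\nu^*/\epsilon)^2\big) \tag{1}$$

labels, where $\theta$ is the disagreement coefficient of the best space. This is an exponential saving only when there are few depths and the best space has benign geometry. A graph guarantees neither. Diffusion can take polynomially many steps to settle, and $\theta$ can be of order $n$ already in the plane (Dasgupta, 2004). The question is whether these obstacles are typical, or whether they need a carefully placed target.

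We show that, in fixed dimension, one random number removes both. Let an adversary choose the undirected graph, the features, the depth and the direction of the target. These choices give every vertex a score. Only the threshold that cuts the scores into two classes is random. It is uniform on an unknown interval whose length is a fraction $\sigma$ of the score range. Our results are as follows, for fixed $d$, $\sigma$ and failure probability.

- *Every depth.* For simple graph convolution and noise-free labels, a budget algorithm classifies all vertices correctly with $\exp(O((\log\log(nM))^3))$ requests (Theorem 5.5). The parameter $M$ bounds the weights after the features and scores are normalized. Neither $T$ nor $\theta$ appears.
- *Noise.* Suppose an adversary who sees the threshold flips at most a fraction $\nu$ of the labels. A bound of the same form, multiplied by $(1+\nu/\epsilon)^2$, suffices to come within $\epsilon$ of the target's error (Theorem 5.6).
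- *Arbitrary spaces.* For any $T$ feature matrices and noise-free labels, $T\cdot\operatorname{polylog} n$ requests suffice, and the factor $T$ is necessary (Appendix B). In particular, for every point set and every direction, a uniformly random cut can be learned from $\operatorname{polylog} n$ labels.
- *Hardness.* With one feature per vertex, simple graph convolution can force $\Omega(T)=\Omega(n)$ requests. This holds for budget algorithms when the threshold is adversarial, and for verifiable algorithms even when it is random (Theorem 6.1).

A margin argument does not give these upper bounds, because a random threshold guarantees a margin of only about $1/n$. We use the randomness differently. For most thresholds, the labels *far* from the boundary determine a short list that contains a vertex *near* the boundary, and this vertex can be required to have prescribed properties. Such vertices serve as pivots in Gaussian elimination. The pivots are polynomials in the depth, and when one is too small, its roots locate the depth.

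The bounds concern labels, not running time. They are asymptotic in $n$ and grow exponentially with $d^3$. Some exponential dependence on $d$ is unavoidable (Proposition B.2).

## 2. CSAL with a Random Threshold

**Problem.** We use the model of Tao et al. (2022), which is based on simple graph convolution (SGC; Wu et al., 2019). Let $G$ be an undirected graph on $V=[n]$, $n\ge2$, with a self-loop at each vertex and no parallel edges. Let $\mathbf A$ be its adjacency matrix and $\mathbf D$ the diagonal matrix of row sums. The raw features form an $n\times d$ matrix $\mathbf X$, scaled to have entries in $[-1,1]$. Define

$$\mathbf S:=\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2},\qquad \mathbf X^{(t)}:=\mathbf S^{t-1}\mathbf X\quad (t\in[T]).$$

We call $t$ the *depth* and allow $T=\infty$.

The hypotheses are halfspaces: $h_{u,b}(x)=1$ if $\langle u,x\rangle>b$, and $h_{u,b}(x)=-1$ otherwise. For hidden labels $\mathbf Y\in\{-1,1\}^n$, let $\mathrm{er}(t,h)$ be the fraction of vertices $i$ with $h(\mathbf X^{(t)}_i)\ne\mathbf Y_i$. An algorithm sees $G$, $\mathbf X$ and $T$, requests labels adaptively, and outputs a pair $(t,h)$.

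A budget algorithm may make at most $L$ requests, for a given $L$. A verifiable algorithm is given $\epsilon$ and $\delta$. For every $\mathbf Y$, with probability at least $1-\delta$, it must stop with an error within $\epsilon$ of the minimum. Its label complexity on $\mathbf Y$ is a number of requests within which it does so with that probability.

**Definition 2.1.** Let $\sigma\in(0,1]$ and $M\ge1$. A *$(\sigma,M)$-smoothed target* is generated as follows.

1. An adversary picks a depth $t^\circ\in[T]$, a vector $u$ with $\|u\|_1\le M$, and a half-open interval $J^\circ$ of length $\sigma$. The interval $J^\circ$ and all the scores $\langle u,\mathbf X_i^{(t^\circ)}\rangle$ must lie in a common interval of length 1.
2. The threshold $b$ is drawn uniformly from $J^\circ$.

The labels are *noise-free* if $\mathrm{er}(t^\circ,h_{u,b})=0$. The algorithm is told $\sigma$ and $M$, but not $t^\circ$, $u$, $J^\circ$ or $b$.

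*Remark 2.2.* The unit length is a normalization. Any direction with non-constant scores can be rescaled so that its scores span an interval of length 1. Taking this interval as $J^\circ$ gives $\sigma=1$. The parameter $M$ then measures how much the convolution has flattened the scores.

## 3. Review of Tools

A *labeling* is a map from vertices to $\{-1,1\}$. We use three known facts.

**Lemma 3.1** (Sauer, 1972)**.** *Given $a_1,\dots,a_n\in\mathbb R^D$, the rule "label $i$ with 1 exactly when $\langle a_i,w\rangle>0$" produces at most $(n+1)^D$ labelings as $w$ ranges over $\mathbb R^D$.*

The second fact comes from recursive and non-clashing teaching (Doliwa et al., 2014; Kirkpatrick et al., 2019).

**Lemma 3.2.** *Let $\mathcal F$ be a finite family of labelings of a set $W$. There are sets $Q(y)\subseteq W$ of size at most $\log_2|\mathcal F|$, one for each $y\in\mathcal F$, such that any two distinct $y,y'\in\mathcal F$ differ on $Q(y)\cup Q(y')$.*

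*Proof.* Repeatedly pick a vertex on which the remaining labelings disagree, and keep the minority. After at most $\log_2|\mathcal F|$ picks, one labeling $y$ is left. Let $Q(y)$ consist of the picked vertices. It distinguishes $y$ from the rest of $\mathcal F$. Delete $y$ from $\mathcal F$ and repeat. □

The third fact is the disagreement-based bound for a finite class (Hanneke, 2014; see Proposition 3.1 and Lemma 3.3 of Tao et al., 2022).

**Lemma 3.3.** *There is a budget algorithm that, given $m$ labelings whose smallest error is $\nu'$, returns one of error at most $\nu'+\epsilon$ with probability at least $1-\delta$, whenever its budget is at least $m\log(2m)(1+\nu'/\epsilon)^2\operatorname{polylog}(1/(\delta\epsilon))$.*

## 4. Related Work

**Active Learning of Halfspaces.** Dasgupta (2004) showed that $n$ points on a circle can require $\Omega(n)$ labels. More generally, the star number governs the worst case (Hanneke & Yang, 2015). Hanneke (2025) removed the disagreement coefficient from the leading term of the agnostic bound. For halfspaces with $d\ge2$, his lower-order term is still linear in $1/\epsilon$ in the worst case.

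Exponential savings are known for smooth or log-concave distributions (Friedman, 2009; Balcan & Long, 2013). They are also known with comparison queries under margin or precision assumptions (Kane et al., 2017), and with synthesized queries (Hopkins et al., 2020; see also Wang & Dughmi, 2026). On arbitrary pools with ordinary labels, Gonen et al. (2013) compete with the optimal worst-case cost, which can be $n$. Black et al. (2025) restrict the direction to a known finite set and pay linearly in its size.

**Budget Algorithms.** Balcan et al. (2010) and Hanneke (2012) showed that giving up verification yields asymptotic gains over passive learning. Their general guarantee is $o(1/\epsilon)$. Our model is a smoothed analysis in the sense of Spielman and Teng (2004), with a single perturbed coordinate. We know of no earlier subpolynomial label bound in this model, even for $T=1$.

**Depth in GCNs.** Oono and Suzuki (2020) and Baranwal (2026), among others, study how accuracy changes with depth. Tao et al. (2022) study the labels needed to choose the depth. Their upper bounds treat the $T$ spaces as unrelated, whereas our main theorem relies on the symmetry of $\mathbf S$.

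## 5. Algorithms

**Notations.** Fix $\delta\in(0,1/2]$ and set

$$D:=d+1,\qquad Z:=\frac{100\,dnM}{\sigma\delta},\qquad \psi:=\log_2(D\log_2Z),\qquad T_0:=\min\{T,\;1+\lceil2n^3\ln Z\rceil\}.$$

All implicit constants in this section are absolute. We first replace the features by polynomials in the depth.

**Proposition 5.1.** *The set $[T_0]$ can be partitioned into $O(\log Z)$ blocks, and vectors $x_i(\tau)\in\mathbb R^d$ can be computed for $i\in V$ and $\tau\in[T_0]$, such that:*

1. *On each block, every coordinate of $x_i(\cdot)$ is a polynomial of degree at most $k:=\lceil2\log_3Z\rceil$.*
2. *$\|x_i(\tau)-\mathbf X_i^{(\tau)}\|_\infty\le\sqrt n/Z^2$ for $\tau\le T_0$.*
3. *$\|\mathbf X_i^{(\tau)}-\mathbf X_i^{(T_0)}\|_\infty\le2\sqrt n/Z^2$ for $T_0\le\tau\le T$.*

*Proof.* See Appendix A. □

Put $a_i(\tau):=(x_i(\tau),-1)$ and $\ell_i(\tau,w'):=\langle a_i(\tau),w'\rangle$. The pair $(\tau,w')$ labels $i$ with 1 exactly when $\ell_i(\tau,w')>0$. Let $\mathcal C$ be the set of all such labelings. Lemma 3.1 gives $\log_2|\mathcal C|=O(D\log Z)$.

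From now on, $t:=\min\{t^\circ,T_0\}$ and $w:=(u,b)$, and we call $(t,w)$ the target. Write

$$f_i:=\langle u,x_i(t)\rangle,\qquad \ell_i:=\ell_i(t,w)=f_i-b.$$

We have $\|a_i(t)\|_\infty\le Z$, $\|w\|_\infty\le Z$ and $|\ell_i|\le2$.

Let $\mathcal E$ be the event that $b$ is farther than $2/Z$ from every score at depth $t^\circ$. It fails with probability at most $4n/(\sigma Z)\le\delta/2$. By Proposition 5.1, both $f_i$ and $\langle u,\mathbf X^{(t)}_i\rangle$ are within $1/Z$ of the score of $i$ at depth $t^\circ$. Hence, on $\mathcal E$, every $|\ell_i|$ exceeds $1/Z$, and $(t,w)$, $(t,h_{u,b})$ and $(t^\circ,h_{u,b})$ induce the same labeling.

### 5.1. Finding Vertices near the Boundary

Let $K\ge2$ be a power of two. For $l=0,\dots,\lfloor\log_2n\rfloor$, let $R_l$ contain each vertex independently with probability $2^{-l}/\sqrt K$. For $W\subseteq V$, let $Q_W$ be the map given by Lemma 3.2 for the restriction of $\mathcal C$ to $W$. Set $Q_W(y):=\emptyset$ for labelings outside that restriction.

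Given $H\subseteq V$ and a labeling $\hat y$, put $W_l:=H\cap R_l$ and define

$$\mathrm{List}(H,\hat y):=\bigcup_l Q_{W_l}\big(\hat y|_{W_l}\big). \tag{2}$$

This is a subset of $H$ of size $2^{O(\psi)}$.

Fix $H$ and a half-open interval $J$, and cut $J$ into $K$ equal half-open *pieces*. A piece $J'$ is *occupied* if $f_i\in J'$ for some $i\in H$. Level $l$ is *quiet* on $J'$ if no $i\in W_l$ has $f_i\in J'$. In that case, all thresholds in $J'$ induce the same labeling $y$ of $W_l$. A quiet level *succeeds* on $J'$ if some $i\in Q_{W_l}(y)$ has $f_i\in J$.

**Lemma 5.2.** *The expected fraction of pieces that are occupied but have no successful level is $O(K^{-1/3}\log n)$.*

*Proof.* Assign an occupied piece to level $l$ if the number of $i\in H$ with $f_i$ in the piece lies in $[2^l,2^{l+1})$. The assigned level fails to be quiet with probability at most $2/\sqrt K$.

Fix $l$. Suppose it is quiet but unsuccessful on two pieces, with labelings $y$ and $y'$ of $W_l$. If $y\ne y'$, they differ at some $i\in Q_{W_l}(y)\cup Q_{W_l}(y')$. Then $f_i$ lies between the two pieces, and hence in $J$. So the level succeeds on one of them, a contradiction. Thus $y=y'$, and level $l$ is quiet on every piece in between.

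List the pieces assigned to $l$ from left to right. Those on which $l$ is quiet but unsuccessful therefore lie in one run of consecutive quiet pieces of this list. The pieces in the list are quiet independently, each with probability at most $e^{-1/\sqrt K}$. A run of length $m:=\lceil2\sqrt K\ln K\rceil$ thus exists with probability at most $1/K$, so the longest run has expected length at most $m$.

Summing over the levels bounds the expected fraction by $2/\sqrt K+(1+\log_2n)\,m/K$. □

### 5.2. Locating the Target

We next show that vertices near the boundary describe the target up to a small amount of advice.

A *decoder* is a deterministic procedure that knows the polynomials $a_i$ but sees no labels. It reads an *advice string*, and it can call a *guide*. There are $N$ slots for calls, used in increasing order and at most once each. In slot $q$, the decoder submits a set $H\subseteq V$ and receives a vertex $\pi_q(H)$. It halts without output if $\pi_q(H)$ is undefined or the advice is malformed.

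Let $B_0\supseteq B_1\supseteq\dots\supseteq B_N$ be sets of vertices. The guide is *sound* for them if, under every advice string, each set $H$ submitted in a slot $q$ satisfies

$$H\cap B_q\ne\emptyset\quad\Longrightarrow\quad\pi_q(H)\in H\cap B_{q-1}.$$

We assume a sound guide throughout this subsection.

A *symbol* is a piece of advice with $2^{O(\psi)}$ possible values. The first symbol names the block of $t$, and all polynomials below refer to that block. Put $p:=kD$. For a polynomial $P$ with leading coefficient $\alpha$ and complex roots $\zeta$, counted with multiplicity, define

$$\|P\|_\rho:=|\alpha|\prod_\zeta\max\{|t-\zeta|,\rho\},$$

and let $\|0\|_\rho:=0$. This quantity is continuous and non-decreasing in $\rho$, and $\|P\|_0=|P(t)|$.

**Lemma 5.3.** *There is an $N_0=O(\psi)$ with the following property. Let $(P_i)_{i\in V}$ be polynomials of degree at most $p$ known to the decoder. Let $\rho\ge1/2$ and $\vartheta\in[Z^{-3D},Z^{4D}]$. Suppose that $\|P_j\|_\rho\ge\vartheta$ for some $j\in B_{q+N_0}$. Using slots $q+1,\dots,q+N_0-1$ and $O(N_0)$ suitable symbols, the decoder obtains either*

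*(a) a vertex $i\in B_q$ with $|P_i(t)|\ge\vartheta/8$, or*

*(b) a real number $z$ with $|t-z|<\rho$.*

*Proof.* The decoder maintains $z$ and $r$ with $|t-z|\le r$, starting from $z=0$ and $r=T_0$. When $r<\rho$, the advice tells it to stop with (b). Otherwise it performs the following iteration.

Let $\gamma:=4p$, and call a root $\zeta$ *close* if $|z-\zeta|\le\gamma r$. For $P\ne0$, let $m(P)$ be its number of close roots. Let $v(P):=|\alpha|\prod|z-\zeta|$, where the product runs over its other roots. Each of those other roots satisfies $|t-\zeta|\ge\rho$ and $|t-\zeta|/|z-\zeta|\in[1-1/\gamma,1+1/\gamma]$. Hence

$$|P(t)|\ge\frac{v(P)}2\prod_{\text{close}}|t-\zeta|,\qquad \|P\|_\rho\le2v(P)\prod_{\text{close}}\max\{|t-\zeta|,\rho\}. \tag{3}$$

Let $m:=m(P_j)$. Let $g$ be the geometric mean of $\max\{|t-\zeta|,\rho\}$ over the close roots of $P_j$, with $g:=1$ if $m=0$. When $m\ge1$, we have $\rho\le g\le(\gamma+1)r$.

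The advice gives $m$ and the power of two $v_0\in(\vartheta/(4g^m),\vartheta/(2g^m)]$. The decoder submits

$$H:=\{i: P_i\ne0,\ m(P_i)=m,\ v(P_i)\ge v_0\}.$$

By (3), $j\in H$, so the guide returns some $i\in H\cap B_q$. If all close roots of $P_i$ are at distance at least $g$ from $t$, then (3) gives (a). This always happens when $m=0$.

Otherwise, the advice names

- a root $\zeta$ of $P_i$ with $|t-\zeta|<g$,
- the power of two $r'\in(g/(8\gamma),g/(4\gamma)]$, and
- an integer $\iota$ with $|\iota|\le8\gamma$ such that $z':=\operatorname{Re}\zeta+\iota r'$ is within $r'$ of $t$.

The decoder continues with $(z',r')$, where $r'\le r$. Every item of advice above has $(D\log Z)^{O(1)}$ possible values, so each is a symbol.

We count the iterations by the argument of Radzik (1992) for Newton's method. A root that is close for $(z',r')$ lies within $(\gamma+1)r'\le g/2$ of $t$. It therefore lies within $g/2+r\le\gamma r$ of $z$, so it was already close.

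Consider the iterations with $m\ge1$. Let $m_a$ and $g_a$ be the values of $m$ and $g$ in iteration $a$, and put $y_a:=\log_2(g_a/g_{a+1})$. Every close root of $P_j$ in iteration $a+1$ has $\max\{|t-\zeta|,\rho\}\le g_a/2$. In particular, $y_a\ge1$.

Sum the positive numbers $\log_2(g_a/\max\{|t-\zeta|,\rho\})$ over the close roots of $P_j$ in iteration $a+1$, and then over those in iteration $a+2$. Comparing the two sums gives

$$m_{a+1}y_a\ \ge\ m_{a+2}(y_a+y_{a+1})\ \ge\ 2m_{a+2}\sqrt{y_ay_{a+1}}.$$

So $m_{a+1}\sqrt{y_a}$ at least halves in each iteration. It starts at no more than $p\sqrt{\log_2(2(\gamma+1)T_0)}$ and is always at least 1. Hence there are $O(\psi)$ iterations. □

Set $N:=(D+1)N_0$. The *oscillation* of a function on a set is its supremum minus its infimum there.

**Lemma 5.4.** *Let $\bar s\ge1/Z$ and $0<s\le\bar s$ be given, and suppose that $|\ell_i|\le\bar s$ for all $i\in B_0$. With suitable advice, the decoder outputs a set $\Omega\subseteq[T_0]\times\mathbb R^D$, called a box, such that $(t,w)\in\Omega$ and $\ell_j(\cdot,\cdot)$ has oscillation less than $s$ on $\Omega$ for every $j\in B_N$.*

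*Up to its last call, the decoder reads $O(N)$ symbols and does not use $s$ or $\bar s$. The remaining advice has $2^{O(D^2+\psi)}(\bar s/s)^{D+1}$ possible values.*

*Proof.* **Step 1: a basis.** We build an approximate barycentric spanner (Awerbuch & Kleinberg, 2008) by Gaussian elimination. Let $\eta:=Z^{-2}$, and let $e_1,\dots,e_D$ be the coordinate vectors. The decoder chooses rows $F_1,\dots,F_D$, where $F_c$ is either some $a_i(\cdot)$ or the constant vector $\eta e_c$. Let the polynomial $\Delta_c$ be the leading $c\times c$ minor of $(F_1,\dots,F_c)$, and let $\Delta_0:=1$.

To choose $F_c$, let $P_j$ be the leading $c\times c$ minor of $(F_1,\dots,F_{c-1},a_j)$, and put

$$\beta:=\max\{|P_j(t)|:j\in B_{cN_0}\},$$

with $\beta:=0$ if this set is empty. If $\beta\le\eta|\Delta_{c-1}(t)|$, the advice selects $F_c:=\eta e_c$.

Otherwise, the advice gives the power of two $\vartheta\in(\beta/2,\beta]$, and we apply Lemma 5.3 with $q=(c-1)N_0$ and $\rho=1/2$. In outcome (b), the decoder knows the integer $t$, and it submits $\{i:|P_i(t)|\ge\vartheta\}$ in slot $cN_0$. In either outcome it obtains $i\in B_{(c-1)N_0}$ with $|P_i(t)|\ge\beta/16$. It sets $F_c:=a_i$.

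In all cases,

$$|\Delta_c(t)|\ge\tfrac1{16}\max\{\beta,\ \eta|\Delta_{c-1}(t)|\}. \tag{4}$$

Thus $|\Delta_c(t)|\ge(\eta/16)^c$. All minors have absolute value at most $Z^{2D}$ at $t$, so every $\vartheta$ used in this proof is in the range required by Lemma 5.3.

Now evaluate all vectors at $t$. Let $\tilde F_c$ be obtained from $F_c$ by subtracting the combination of earlier rows that clears its first $c-1$ coordinates. Expand a vector $a$ as $\sum_c\mu_c(a)\tilde F_c$. Then $\mu_c(a)$ is the leading $c\times c$ minor of $(F_1,\dots,F_{c-1},a)$ divided by $\Delta_c$.

By (4), $|\mu_c(a_j)|\le16$ for all $j\in B_{cN_0}$. Also $|\mu_c(F_{c'})|\le16$ for $c'>c$. Indeed, $F_{c'}$ either comes from a vertex of $B_{cN_0}$ or vanishes in its first $c$ coordinates.

Write $a_j=\sum_c\lambda_{jc}F_c$. Applying $\mu_c$ to both sides shows, for $j\in B_{DN_0}$, that $|\lambda_{jc}|\le16(1+\sum_{c'>c}|\lambda_{jc'}|)$. Downward induction on $c$ gives

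$$\sum_c|\lambda_{jc}(t)|\le E:=17^D\qquad(j\in B_{DN_0}). \tag{5}$$

**Step 2: the depth.** By Cramer's rule, $\lambda_{jc}(\tau)=P_{jc}(\tau)/\Delta(\tau)$, where $\Delta:=\Delta_D$ and the $P_{jc}$ are known polynomials of degree at most $p$. Put $\vartheta:=16E|\Delta(t)|$. Let $\rho_0$ be the smaller of $T_0$ and the distance from $t$ to the roots of $\Delta$. Let $\rho$ be the largest number in $[0,\rho_0]$ such that

$$\|P_{jc}\|_\rho\le\vartheta\qquad\text{for all }j\in B_N,\ c\in[D].$$

This number exists by (5).

We claim that the decoder can obtain $z$ with $|t-z|\le\max\{\rho,1/2\}$. If $\rho=\rho_0$, the advice selects either 0 or the real part of a root of $\Delta$. If $\rho<\rho_0$, then $\|P_{jc}\|_\rho=\vartheta$ for some $j\in B_N$ and some $c$. The advice names $c$, and we apply Lemma 5.3 with $q=DN_0$ and radius $\max\{\rho,1/2\}$. Outcome (a) would contradict (5), so (b) occurs. This proves the claim.

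Let $\xi:=s/(300DE\bar s)$. If $\rho\le1/2$, one more bit identifies $t$, and we set $I:=\{t\}$. Otherwise the advice gives $\lfloor\log_2\rho\rfloor$. It then selects, among $O(p/\xi)$ intervals around $z$, one that contains $t$ and has length at most $\xi\rho/p$. Let $I$ be the intersection of this interval with the block.

For $\tau\in I$ and any $P$ of degree at most $p$, expanding the product of the factors $(t-\zeta)+(\tau-t)$ gives

$$|P(\tau)-P(t)|\le\big((1+\xi/p)^p-1\big)\|P\|_\rho\le2\xi\|P\|_\rho.$$

Since $\|\Delta\|_\rho=|\Delta(t)|$, the polynomial $\Delta$ does not vanish on $I$. Moreover, for $j\in B_N$,

$$|\lambda_{jc}(\tau)-\lambda_{jc}(t)|\le\frac{32E\xi+2E\xi}{1-2\xi}\le68E\xi. \tag{6}$$

**Step 3: the weights.** Each $\langle F_c(t),w\rangle$ has absolute value at most $\bar s$. For a vertex row, this holds because the vertex lies in $B_0$. For a constant row, it holds because $\eta\|w\|_\infty\le1/Z$. The advice gives a multiple $\omega_c$ of $\xi\bar s$ within $\xi\bar s$ of this value. The output is

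$$\Omega:=\{(\tau,w'):\ \tau\in I,\ \ |\langle F_c(\tau),w'\rangle-\omega_c|\le\xi\bar s\ \text{ for all }c\}. \tag{7}$$

This set contains $(t,w)$. For $(\tau,w')\in\Omega$, we have $\ell_j(\tau,w')=\sum_c\lambda_{jc}(\tau)\langle F_c(\tau),w'\rangle$. So (5) and (6) give, for $j\in B_N$,

$$|\ell_j(\tau,w')-\ell_j|\le D\cdot68E\xi\cdot2\bar s+E\cdot2\xi\bar s<s/2.$$

Finally, $I$ and the $\omega_c$ are specified by advice with $2^{O(\psi)}\,O(1/\xi)^{D+1}$ possible values. □

### 5.3. A Budget Algorithm

Let $A=2^{O(N\psi)}$ bound the number of advice strings that the decoder can read up to its last call. This number does not depend on $K$. Let $K$ be the smallest power of two above $(C_0NA\log^2Z/\delta)^3$, for a large constant $C_0$. Define

$$s_a:=\sigma K^{-N-1}2^{-a}\quad(a\ge0),\qquad \bar s_0:=2,\qquad \bar s_a:=\sigma2^{1-a}\quad(a\ge1).$$

The algorithm works in rounds $a=0,1,\dots$ and maintains a labeling $\hat y$. The aim of round $a$ is to make $\hat y$ correct on all vertices with $|\ell_i|\ge s_a$.

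For a nonempty box $\Omega$ of round $a$, let $\mathrm{zone}(\Omega)$ be the set of vertices $i$ for which $\ell_i(\cdot,\cdot)$ has oscillation less than $s_a$ on $\Omega$. Let $\mathrm{blank}(\Omega)$ consist of the vertices of $\mathrm{zone}(\Omega)$ on which the members of $\Omega$ disagree. The *proposal* of $\Omega$ is the following partial labeling. It gives no label on $\mathrm{blank}(\Omega)$, gives the common label of $\Omega$ on the rest of the zone, and copies $\hat y$ outside the zone.

```
All-Depths(δ, σ, M)
1. draw the sets R_l of Section 5.1 independently for each slot
2. ŷ ← an arbitrary labeling
3. for a ← 0, 1, ..., up to the first a with s_a ≤ 1/Z do
4.     run the decoder with parameters (s_a, s̄_a) on every advice string;
       when it submits H, branch over all answers in List(H, ŷ), using
       that slot's sets R_l (if a = 0, answer with the first vertex of H)
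5.     form the proposals of all nonempty boxes obtained
6.     while two remaining proposals give some vertex opposite labels do
7.         request its label; delete every proposal that is wrong on it
8.     ŷ ← a labeling that extends all remaining proposals
9. return a pair (τ, h) that induces ŷ, if there is one
```

**Theorem 5.5.** *For an absolute constant $C$, All-Depths makes at most*

$$\Gamma:=\exp\Big(C\big(D^3\psi^3+D^2\psi\log(1/\delta)+D\log(1/\sigma)\big)\Big) \tag{8}$$

*requests. For every SGC input, every $T\le\infty$ and every $(\sigma,M)$-smoothed target with noise-free labels, it returns a pair of error 0 with probability at least $1-\delta$. The probability is over the threshold and the algorithm's random choices.*

For fixed $d$, $\sigma$ and $\delta$, the bound (8) is $\exp(O((\log\log(nM))^3))$. If $M$ is polynomial in $n$, this grows more slowly than every positive power of $n$.

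*Proof.* Each request deletes a proposal, so the cost is at most the total number of boxes. There are $O(\log Z)$ rounds. Every list has size $2^{O(\psi)}$, and $\bar s_a/s_a\le2K^{N+1}/\sigma$. By Lemma 5.4, the number of boxes is at most

$$2^{O(N\psi+D^2)}\,(2K^{N+1}/\sigma)^{D+1}.$$

Substituting $N=O(D\psi)$ and $\log K=O(D\psi^2+\log(1/\delta))$ gives (8). This bound holds whatever the labels are.

*The guide.* Fix a round $a\ge1$. For $q=0,\dots,N$, let $J_q$ be the dyadic subinterval of $J^\circ$ that has length $\bar s_aK^{-q}$ and contains $b$. Put $B_q:=\{i:f_i\in J_q\}$. Note that $J_N$ has length $Ks_{a-1}$.

View $J_q$ as a piece of $J_{q-1}$, and use the random sets of slot $q$. Given $H$, take the first level $l$ that succeeds on $J_q$, with its labeling $y$. Let $\pi_q(H)$ be the first vertex of $Q_{W_l}(y)$ that lies in $B_{q-1}$. If no level succeeds, leave $\pi_q(H)$ undefined. The map $\pi_q$ depends on $b$ only through $J_q$.

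With this guide, at most $A$ different sets can be submitted in slot $q$. They are determined by $J_{q-1}$ and the random sets of the earlier slots. Condition on those data. Then $J_q$ is a uniformly random piece of $J_{q-1}$, independent of the random sets of slot $q$. By Lemma 5.2 and a union bound, the guide fails to be sound with probability $O(NAK^{-1/3}\log n)$.

In addition, $b$ lies within $s_{a-1}$ of an endpoint of $J_N$ with probability at most $2/K$. By the choice of $K$, with probability at least $1-\delta$ the event $\mathcal E$ holds and, in every round $a\ge1$,

$$\text{the guide is sound and }\ \{i:|\ell_i|<s_{a-1}\}\subseteq B_N. \tag{9}$$

Assume this from now on.

*The induction.* Call a box of round $a\ge1$ *valid* if it contains $(t,w)$ and its zone contains every $i$ with $|\ell_i|<s_{a-1}$. In round 0, require instead that it contain $(t,w)$ and that its zone be $V$. We prove by induction that each round $a$ produces a valid box and ends with $\hat y$ correct wherever $|\ell_i|\ge s_a$.

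In round 0, returning the first vertex of $H$ is a sound guide for $B_0=\dots=B_N=V$. So Lemma 5.4 supplies a valid box.

Let $a\ge1$. By induction and (9), $\hat y$ is correct outside $B_N$ when the round starts. If level $l$ is quiet on $J_q$, then $W_l$ is disjoint from $B_N$, so $\hat y$ is correct on $W_l$. Hence $\pi_q(H)\in\mathrm{List}(H,\hat y)$ whenever $\pi_q(H)$ is defined. Line 4 therefore explores every run of the decoder with this guide. By Lemma 5.4 and (9), one of these runs yields a valid box.

The proposal of a valid box $\Omega$ is never wrong. Inside the zone, this is because $\Omega$ contains the target. Outside the zone, $|\ell_i|\ge s_{a-1}$, so the old $\hat y$ is correct there. The proposal thus survives Lines 6–7. Also,

$$\mathrm{blank}(\Omega)\subseteq\{i:|\ell_i|<s_a\}, \tag{10}$$

because on a blank vertex $\ell_i(\cdot,\cdot)$ takes both a positive and a non-positive value while oscillating by less than $s_a$. This completes the induction.

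On $\mathcal E$, every $|\ell_i|$ exceeds $1/Z$. So $\hat y=\mathbf Y$ after the last round. □

### 5.4. Adversarial Noise

**Theorem 5.6.** *There is a budget algorithm, given $\delta$, $\sigma$ and $M$, with the following guarantee on every SGC input. Fix $\nu\in[0,1]$ and $\epsilon\in(0,1/2)$, both unknown to the algorithm. Draw a $(\sigma,M)$-smoothed target. Let an adversary who sees $b$, but not the algorithm's random choices, pick $\mathbf Y$ with $\mathrm{er}(t^\circ,h_{u,b})\le\nu$. If*

$$L\ge\Gamma^{C'}(1+\nu/\epsilon)^2$$

*for an absolute constant $C'$, then with probability at least $1-\delta$ the output has error at most $\mathrm{er}(t^\circ,h_{u,b})+\epsilon$.*

When the target is an optimal pair, this is the CSAL guarantee $\nu^*+\epsilon$.

*Proof.* Errors are multiples of $1/n$, so we may assume $\epsilon\ge1/(2n)$. We obtain failure probability $O(\delta)$; rescaling $\delta$ changes only $C'$.

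For each power of two $m\le2n$, draw a set $S$ of $m$ independent uniform vertices. Run Lines 1–8 of All-Depths on $S$ in place of $V$, with the same polynomials and parameters. Let $y^0\in\mathcal C$ agree with the resulting labeling of $S$. If there is no such $y^0$, abandon this $m$. Evaluate zones and blank sets on all of $V$, and consider these sets:

1. $V\setminus\mathrm{zone}(\Omega)$, for each box $\Omega$ of round 0;
2. $\mathrm{blank}(\Omega)\setminus\mathrm{zone}(\Omega')$, for each box $\Omega$ and each box $\Omega'$ of the next round;
3. for each box $\Omega$, the vertices to which all members of $\Omega$ give the label opposite to $y^0$.

Let $U$ be the union of those sets that are disjoint from $S$. Request the labels of independent uniform vertices of $U$. Among the pairs $(\tau,h)$ with $\tau\le T_0$ that agree with $y^0$ outside $U$, take one of least empirical error as a *candidate*. Produce one further candidate in the same way with $U:=V$. These $O(\log n)$ computations share half of the budget equally. The other half is used to select a candidate by Lemma 3.3.

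Suppose first that $\nu+\epsilon\le\delta$, and consider the $m$ with $m\le\delta/(\nu+\epsilon)<2m$. The set $S$ contains a flipped label with probability at most $\delta$. The proof of Theorem 5.5 applies to any fixed subset of $V$, and $S$ is independent of $b$. So, with probability at least $1-2\delta$, the event $\mathcal E$ holds, $y^0$ agrees with the target on $S$, and each round $a$ has a box $\Omega_a$ that is valid for $S$.

The sets of types 1–3 formed from the boxes $\Omega_a$ are then disjoint from $S$. For type 2, this follows from (10). Hence these sets are contained in $U$.

We claim that the target agrees with $y^0$ outside $U$. A vertex $i\notin U$ lies in $\mathrm{zone}(\Omega_0)$. Whenever it is blank for $\Omega_a$, it lies in $\mathrm{zone}(\Omega_{a+1})$. By (10) and $\mathcal E$, it is not blank in the last round. So the members of some $\Omega_a$ agree on $i$. Their common label is the target's. It equals $y^0_i$, because $i$ avoids the set of type 3. This proves the claim.

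Next we bound $|U|$. By (7), a box is determined by its round, the set $I$, at most $D$ vertices, and the numbers $\omega_c$. So all sets of types 1–3 belong to a family that is fixed before $S$ is drawn. The logarithm of its size is $O(D\log Z+\log\Gamma)=O(\Gamma)$. By a union bound, with probability at least $1-\delta$, every member of this family that is disjoint from $S$ has size $O(n\Gamma/m)$. The set $U$ is a union of $O(\Gamma^2)$ such members, and $1/\delta\le\Gamma$. Hence

$$|U|/n=O\big(\Gamma^4(\nu+\epsilon)\big).$$

If $\nu+\epsilon>\delta$, then $U=V$ satisfies both this bound and the claim.

The pairs considered induce at most $T_0(n+1)^D$ labelings, and one of these is the target's. By Hoeffding's inequality, $O(\Gamma\,(|U|/(n\epsilon))^2)$ requests in $U$ yield a candidate of error at most $\mathrm{er}(t^\circ,h_{u,b})+\epsilon/2$, with probability at least $1-\delta$. Lemma 3.3 loses a further $\epsilon/2$. The stated budget covers all these costs. □

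## 6. Hardness of Fixed Thresholds and of Verification

With one feature and noise-free labels, a single space can be learned and verified by binary search. Across depths, both the random threshold and the absence of verification are needed.

**Theorem 6.1.** *For every finite $T$, there is an SGC input with $d=1$ and $n=3T+1$ on which the following hold.*

1. *Suppose a budget algorithm achieves error 0 with probability at least $1-\delta$ for every noise-free labeling. Then $L\ge(1-\delta)T-1$.*
2. *There is a $(1/4,1)$-smoothed target such that, for every outcome of its threshold, every verifiable algorithm with $\epsilon<1/n$ has label complexity at least $(1-2\delta)T$ on the noise-free labels.*

*Proof.* The vertices are $z$ and $o_j,p_j,q_j$ for $j\in[T]$. Apart from the self-loops, the only edges join $p_j$ and $q_j$ to each of $o_1,\dots,o_j$. Writing $e_v$ for the indicator vector of $v$, we have

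$$\mathbf Se_z=e_z,\qquad \mathbf S(e_{p_j}-e_{q_j})=\frac{e_{p_j}-e_{q_j}}{j+1}.$$

Let $\mathbf X:=e_z+\sum_jc_j(e_{p_j}-e_{q_j})$, where the numbers $c_j\in(0,1/2)$ satisfy

$$\frac{c_{j+1}}{c_j}=\Big(\frac{j+2}{j+1}\Big)^{T-j-1/2}.$$

At depth $\tau$, the feature of $p_j$ is $c_j(j+1)^{1-\tau}$. It is smaller than that of $p_{j+1}$ when $j\le T-\tau$, and larger otherwise. So the largest feature belongs to $z$, and the unique second largest belongs to $p_{T-\tau+1}$.

Let $\mathbf Y^0$ be positive only on $z$, and let $\mathbf Y^j$ be positive only on $z$ and $p_j$. Each of these $T+1$ labelings is induced by $u=1/2$ at some depth and threshold.

For part 1, draw $j$ uniformly from $[T]$ and fix the algorithm's random choices. Until it requests $p_j$, the algorithm behaves as it does on $\mathbf Y^0$. It therefore succeeds for at most $L+1$ values of $j$.

For part 2, take $t^\circ=1$, $u=1/2$ and $J^\circ=[1/4,1/2)$. Every threshold gives $\mathbf Y^0$. Suppose the algorithm outputs this labeling within $\Lambda$ requests with probability at least $1-\delta$. For some $j$, with probability at least $1-\delta-\Lambda/T$, it does so without requesting $p_j$. Each such run fails on $\mathbf Y^j$. Hence $1-\delta-\Lambda/T\le\delta$. □

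## 7. Stochastic Learning

Because the pool is arbitrary, the method also applies to the classical setting of one space with independently drawn instances.

**Corollary 7.1.** *For each $d$, there are algorithms $\mathcal A_2,\mathcal A_3,\dots$ such that $\mathcal A_j$ draws $2^j$ unlabeled instances, requests $(dj)^{O(d^3)}$ labels, and has the following guarantee. For every distribution on the unit ball of $\mathbb R^d$, every unit vector $u$, and almost every $b\in[-1,1]$, if the labels are given by $h_{u,b}$, then almost surely $\mathcal A_j$ outputs a halfspace of error $O(dj/2^j)$ for all large $j$.*

Thus every direction and almost every threshold can be learned to error $\epsilon$ with $\operatorname{polylog}(1/\epsilon)$ labels, as $\epsilon\to0$. The algorithms do not depend on the distribution, which need not have a density.

*Proof.* After halving $u$ and $b$, a uniform threshold meets Definition 2.1 with $\sigma=1$. Let $\mathcal A_j$ apply Theorem B.1 to its sample, with $T=1$ and $\delta=j^{-2}$. Let $\phi_j(b)$ be the probability that it mislabels the sample when the threshold is $b$. Then $\int_{-1}^1\phi_j\le2j^{-2}$, so $\sum_j\phi_j(b)<\infty$ for almost every $b$.

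With probability at least $1-2^{-j}$, every halfspace consistent with the sample has error $O(dj/2^j)$ (Blumer et al., 1989). The Borel–Cantelli lemma finishes the proof. □

We leave two quantitative questions open. One is whether (8) can be improved to $\operatorname{polylog}(nM)$ for fixed $d$, $\sigma$ and $\delta$. The other is whether the exponent $d^3$ can be reduced to order $d$.

## Appendix

### A. Proof of Proposition 5.1

The matrix $\mathbf S$ is symmetric and similar to the stochastic matrix $\mathbf D^{-1}\mathbf A$, so its eigenvalues lie in $[-1,1]$. Each column of $\mathbf X$ has Euclidean norm at most $\sqrt n$. By the spectral theorem, it suffices to approximate $\mu^{\tau-1}$ uniformly over the eigenvalues $\mu$.

Let $\{1\}$ be one block. Group the other depths by the parity of $y:=\tau-1$ and by the power of two $m$ with $m\le y<2m$. The eigenvalue 0 contributes nothing on such a block. For $\mu\ne0$, we have $\mu^y=\pm e^{-cy}$, with a fixed sign and $c\ge0$.

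Put $y_0:=3m/2$. The function $e^{-cy}$ has modulus at most 1 on the complex disk $|y-y_0|\le y_0$, and the block lies within $y_0/3$ of the center. By Cauchy's estimates, the Taylor polynomial of degree $k$ has error at most $\sum_{j>k}3^{-j}\le Z^{-2}$ on the block. This proves parts 1 and 2.

For part 3, we recall the standard bound $|\mu|\le1-n^{-3}$ for eigenvalues $\mu\ne1$. The diagonal entries of $\mathbf D^{-1}\mathbf A$ are at least $1/n$, so $\mu\ge-1+2/n$ by Gershgorin's theorem. For the other side, take an eigenvector $\varphi$ of $\mathbf D^{-1}\mathbf A$ supported on one component, with $\max_i|\varphi_i|=1$. It satisfies $\sum_i\deg(i)\varphi_i=0$, so it takes both signs. Applying Cauchy–Schwarz along a path from an extreme entry to an entry of the opposite sign gives

$$1-\mu=\frac{\sum_{\text{edges }\{i,j\}}(\varphi_i-\varphi_j)^2}{\sum_i\deg(i)\varphi_i^2}\ge\frac{1/n}{n^2}.$$

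Part 3 is trivial if $T_0=T$. Otherwise, $|\mu|^{\tau-1}\le Z^{-2}$ for all $\tau\ge T_0$ and all eigenvalues $\mu\ne1$, and part 3 follows. □

### B. General GCNs

Now let $\mathbf X^{(1)},\dots,\mathbf X^{(T)}$ be arbitrary real $n\times d$ matrices, with $T$ finite. This covers any deterministic convolution process of width at most $d$. A *$\sigma$-smoothed target* is defined as in Definition 2.1, with no bound on $u$.

**Theorem B.1.** *For every $\sigma$-smoothed target with noise-free labels and every $\delta\in(0,1/2]$, a budget algorithm achieves error 0 with probability at least $1-\delta$ using*

$$T\cdot\Big(d\log\frac{100\,dn}{\sigma\delta}\Big)^{O(d^3)}\delta^{-O(d^2)}\sigma^{-O(d)}$$

*requests.*

*Proof.* In each space, choose among the vectors $(\mathbf X_i^{(\tau)},-1)$ a basis of their span that has maximum volume. Let $a_i(\tau)$ be the coordinates of vertex $i$ in this basis, padded with zeros. By Cramer's rule, these coordinates lie in $[-1,1]$. The target's weights in these coordinates are the values $\ell_i$ at the basis vertices, so they also lie in $[-1,1]$. We may therefore define $Z$ and $\psi$ with $M=1$, and no approximation is needed.

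Run All-Depths with a separate decoder and a separate class $\mathcal C$ for each space, and pool all the proposals. Each decoder knows its depth. In Lemma 5.4, it thus needs one call for each row in Step 1, and it takes $I$ to be its own depth in Step 2. So we may take $N=D$, with row $c$ using slot $c$.

Only the decoder of the target's space needs a sound guide, so $\log K=O(D\psi+\log(1/\delta))$ suffices. The rest of the proof of Theorem 5.5 is unchanged. The number of boxes is at most $T\cdot2^{O(D\psi+D^2)}(2K^{D+1}/\sigma)^{D+1}$, which gives the bound. □

**Proposition B.2.** *Let $\delta\le1/12$. There are $T$ spaces in $\mathbb R^d$ on which any budget algorithm that achieves error 0 with probability at least $1-\delta$, for every 1-smoothed target with noise-free labels, needs*

$$L\ge\tfrac23\,T\,(12\delta)^{-(d-1)/2}-1.$$

*Proof.* Put $\alpha:=\sqrt{12\delta}$. Take a maximal $\alpha$-separated subset of the unit ball of $\mathbb R^{d-1}$, and lift it to a hemisphere. This gives an $\alpha$-separated set $\Pi$ of at least $\alpha^{-(d-1)}$ unit vectors in $\mathbb R^d$.

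Create a vertex for each pair $(\tau,x)\in[T]\times\Pi$. Its feature vector is $x$ in space $\tau$ and 0 in every other space.

Choose $(\tau,x)$ uniformly, and set $t^\circ:=\tau$, $u:=x/2$ and $J^\circ:=[-1/2,1/2)$. The chosen vertex has score $1/2$. Every other score is at most $1/2-\alpha^2/4=1/2-3\delta$. The event $b\ge1/2-3\delta$ has probability $3\delta$, and on it the chosen vertex is the only positive one. Conditioned on this event, the algorithm succeeds with probability at most $(L+1)/(T|\Pi|)$. This conditional probability must be at least $2/3$. □

For $T=1$, this input is an SGC instance with only self-loops, so the exponential dependence on $d$ is also necessary for SGC. For large $T$, the proposition shows that Theorem 5.5 cannot extend to arbitrary convolution processes.
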